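# Estimating network edge probabilities under limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network has independent edges and a Lipschitz graphon, its edge probabilities can be estimated with mean squared error $\log n/n$ by exhaustive search, while singular value thresholding gives $n^{-2/3}$. We determine the minimax rate when the edges are only assumed to be $k$-wise independent. For fixed $k$ it is $n^{-2(\ell-1)/(3\ell-1)}$ up to a factor $\log n$, where $\ell=\lfloor k/2\rfloor$. For $k\to\infty$ with $k=n^{o(1)}$ it is $n^{-2/3+o(1)}$. Truncating the singular value decomposition attains these rates, so the gap between efficient and inefficient estimators disappears. The results extend to piecewise Hölder graphons and to community detection, where the Kesten–Stigum threshold becomes an information-theoretic limit. The lower bounds use no complexity conjecture. They rest on a general construction that hides a structured network inside exactly $k$-wise independent noise.

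## 1. Introduction

Many tasks in network analysis, including denoising and link prediction, reduce to estimating the expectation $P$ of an adjacency matrix $A\in\{0,1\}^{n\times n}$ that is observed once. The usual nonparametric model makes two assumptions. The first is that $P_{ij}=f(\xi_i,\xi_j)$ for a smooth graphon $f$ and unobserved positions $\xi_i$. The second is that, given the positions, all edges are mutually independent.

Under these assumptions, Gao et al. (2015) showed that the minimax mean squared error for Lipschitz graphons is $\log n/n$. Their estimator searches over all partitions of the nodes. Among efficient methods, neighborhood smoothing (Zhang et al., 2017) has error $(\log n/n)^{1/2}$. Singular value thresholding (Chatterjee, 2015) has error $n^{-2/3}$, and more generally $n^{-2\alpha/(2\alpha+1)}$ at smoothness $\alpha$ (Xu, 2018). Zhang et al. (2017) closed with two problems: whether the minimax rate can be reached in polynomial time, and how to relax the independence of the edges.

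Evidence on the first problem comes from restricted classes of estimators. Building on Schramm & Wein (2022), Luo & Gao (2024) proved that low-degree polynomials cannot substantially improve on thresholding for block models with at most $n^{1/2}$ blocks. They also gave a bound for smooth graphons, which does not reach the thresholding rate. Drawing conclusions about other procedures from low-degree calculations is difficult; see Hsieh et al. (2026).

For the second problem, a basic relaxation is to require only that every $k$ edges be independent. This keeps the law of every small subgraph, and lets $k$ measure how much independence is assumed. Alon & Nussboim (2008) studied such graphs with constant edge probability, and showed that many properties of Erdős–Rényi graphs persist when $k$ is logarithmic or even constant. To our knowledge, the effect of this relaxation on the minimax rate has not been determined.

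In this paper we find the minimax exponent for every $k=n^{o(1)}$, and the answer connects the two problems. A polynomial-time estimator is optimal throughout this range. In particular, the rate $n^{-2/3}$, which under full independence is only conjectured to be a computational barrier, becomes a statistical one. To guarantee a polynomially better rate, an estimator must rely on the joint independence of polynomially many edges, whatever its running time. The idea that enlarging a model can turn a computational threshold into a statistical one appears in Steinhardt (2017), for planted cliques with an adversary. Here the enlargement leaves every $k$-dimensional marginal of the model exactly unchanged.

## 2. Limited independence and the minimax error rate

### 2.1. The model and the estimator

Let $\mathcal E$ be the set of unordered pairs of nodes. We identify arrays indexed by $\mathcal E$ with symmetric matrices with zero diagonal. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and let $P_{ij}=f(\xi_i,\xi_j)$ for $i\ne j$.

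**Definition 1.** A network $A$ is *$k$-wise independent with graphon $f$* if, conditionally on $\xi$, any $k$ of the variables $A_e$, $e\in\mathcal E$, are independent, with $A_e\sim\mathrm{Bernoulli}(P_e)$.

**Definition 2.** For $\alpha,\delta,L>0$, the family $\mathcal F^\alpha_{\delta;L}$ consists of the symmetric measurable $f:[0,1]^2\to[0,1]$ with the following property. There is a partition of $[0,1]$ into intervals of length at least $\delta$ such that, with $a=\lceil\alpha\rceil-1$,
$$|\partial_x^af(x,y)-\partial_x^af(x',y)|\le L|x-x'|^{\alpha-a}$$
for all $y$ and all $x,x'$ in a common interval.

For $\alpha=1$ this is the piecewise Lipschitz family of Zhang et al. (2017). We treat $\alpha$ and $L$ as constants and allow any $\delta\in[n^{-1/2},1]$, which includes their whole range. The minimax risk is
$$R_k=\inf_{\hat P}\ \sup\ E\big(n^{-2}\|\hat P-P\|_F^2\big),$$
where the supremum is over all $k$-wise independent networks with graphon in $\mathcal F^\alpha_{\delta;L}$. For $k\ge2$ put
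$$\ell=\lfloor k/2\rfloor,\qquad q=1-1/\ell,\qquad \psi_k=n^{-2\alpha q/(2\alpha+q)}+(n\delta)^{-q}.$$

Let $\hat P_r$ be the matrix obtained by keeping the $r$ leading singular values of $A$. This estimator is standard, but the right choice of $r$ depends on $k$.

**Theorem 1.** *Let $2\le k\le n$ and $r=\lceil\alpha\rceil\lceil n^{q/(2\alpha+q)}+1/\delta\rceil$. Every $k$-wise independent network with graphon in $\mathcal F^\alpha_{\delta;L}$ satisfies*
$$E\big(n^{-2}\|\hat P_r-P\|_F^2\big)\le C\psi_k,$$
*where $C$ depends only on $\alpha$ and $L$.*

The proof uses the law of the edges only through the inequality
$$E\,\mathrm{tr}\{(A-P)^{2\ell}\}\le n(Cn)^{\ell}.\tag{1}$$

### 2.2. Optimality

Our main result is that no estimator does substantially better.

**Theorem 2.** *Let $\alpha\ge1/2$.*

*(i) For each fixed $k\ge2$ there is $c>0$ such that $R_k\ge c\,\psi_k/\log n$ for all large $n$. If $k\le3$, then $R_k\ge c$.*

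*(ii) For each $\gamma>0$ there is $c>0$ such that $R_k\ge c\,n^{-\gamma}k^{-14}\psi_k$ for all large $n$ and all $2\le k\le n$.*

*The constants do not depend on $\delta$. Each bound holds under a single joint law of $(\xi,A)$, so it applies even if the graphon and the form of the dependence are known.*

**Corollary 1.** *If $\alpha\ge1/2$ and $2\le k=n^{o(1)}$, then $R_k=n^{o(1)}\psi_k$. If also $k\to\infty$, then*
$$R_k=n^{o(1)}\big\{n^{-2\alpha/(2\alpha+1)}+(n\delta)^{-1}\big\}.$$

The classical rate returns once $k$ is slightly larger than $n$.

**Proposition 1.** *If $\alpha=1$ and $k\ge2n\log n$, then $R_k\le C\log n/n$.*

Table 1 collects the rates for Lipschitz graphons.

*Table 1. Minimax mean squared error for $\alpha=\delta=1$, up to factors $n^{o(1)}$.*

| $k$ | $2,3$ | $4,5$ | $6,7$ | $8,9$ | $k\to\infty,\ k=n^{o(1)}$ | $k\ge 2n\log n$ |
|---|---|---|---|---|---|---|
| $R_k$ | $1$ | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-6/11}$ | $n^{-2/3}$ | $n^{-1}$ |

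Thus four-wise independence is necessary and sufficient for uniform consistency. Smoothness beyond order one improves the exponent in Corollary 1 for every $k\ge4$, which it does not do under full independence. The same rates hold for any model of dependence that contains the $k$-wise independent laws and satisfies (1).

Theorem 2 also has consequences for independent edges. It limits every risk bound whose proof uses only joint moments of at most $k$ edges. For example, a polynomial estimator of degree at most $k/2$ has the same risk under all $k$-wise independent laws, so it obeys the lower bound in the usual model.

Neighborhood smoothing is another example. The two deviation bounds for the edges used by Zhang et al. (2017) follow from moments of order $\log n$, so their guarantee holds for $k=C\log n$. By Corollary 1, its exponent is then minimax when $\delta=n^{-1/2+o(1)}$.

### 2.3. Hiding a network in the noise

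To prove Theorem 2, we add to the true signal a decoy, which is the same signal evaluated at fresh latent positions. By symmetry, no estimator can tell which copy is the true one. The difficulty is that the decoy makes the edges dependent. We must add a further bounded array that cancels this dependence exactly.

Regard $S\subseteq\mathcal E$ as a graph with $|S|$ edges. Let $V(S)$ be the set of their endpoints and let $v(S)=|V(S)|$. For $|S|\ge2$ define
$$\chi(S)=\min|V(S_1)\cap V(S_2)|,\qquad w(S)=n^{\{\chi(S)-v(S)\}/2},$$
where the minimum is over partitions of $S$ into two nonempty sets of edges. Thus $\chi(S)=0$ if $S$ is disconnected, $\chi(S)=2$ if $S$ is 2-connected, and $\chi(S)=1$ otherwise.

For a random array $Y$, let $\kappa_S(Y)$ be the joint cumulant of $(Y_e)_{e\in S}$. The array is exchangeable if its law is invariant under permutations of the nodes.

**Theorem 3.** *For each integer $k_0\ge2$ there is $c\in(0,1)$ such that the following holds for $n\ge\max(100,2k_0)$ and $k_0\le k\le n$. Put*
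$$\tau=\begin{cases}c(\log n)^{-1/2},&k=k_0,\\ c\,n^{-1/k_0}k^{-6}(\log n)^{-1/2},&k>k_0.\end{cases}$$
*Let $Y$ be a bounded exchangeable array with mean zero such that*
$$|\kappa_S(Y)|\le\tau^{|S|}w(S)\qquad(2\le|S|\le k).$$
*Then there is an array $U$, independent of $Y$, with $|U_e|\le1/2$ and*
$$E\prod_{e\in S}(Y_e+U_e)=0\qquad(1\le|S|\le k).$$

The duality arguments used to repair almost $k$-wise independent laws (Alon et al., 2007; O'Donnell & Zhao, 2018) handle cumulants of size about $n^{-v(S)/2}$. At that size, the signed count of copies of $S$ moves by about one standard deviation. Theorem 3 allows cumulants $n$ times larger for 2-connected graphs. For fixed $k$, the sharp exponent requires this whole factor on cycles of length $2\ell$.

## 3. Application to community detection

Let $2\le K\le n^{1/2}$ and $0<\epsilon\le1$. Let $z_i=\lceil K\xi_i\rceil$ be the community of node $i$, and set
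$$P_{ij}=\tfrac12\big[1+\epsilon\{1(z_i=z_j)-1/K\}\big],\qquad\theta=\epsilon n^{1/2}/K.$$
Estimating $P$ amounts to estimating which pairs of nodes share a community. Let $R_0\asymp\epsilon^2/K$ be the risk of guessing $1/2$ for every pair.

The Kesten–Stigum threshold, conjectured to be the limit for efficient methods (Decelle et al., 2011; Luo & Gao, 2024), is $\theta=1$. With independent edges, the estimator of Gao et al. (2015) has risk $o(R_0)$ as soon as $\theta^2\gg\log K/K$, which is far below the threshold when $K$ is large.

**Theorem 4.** *(i) For $2\le k\le n$, under every $k$-wise independent law, the risk of $\hat P_K$ is at most $C\theta^{-2}(n/K)^{1/\ell}R_0$.*

*(ii) Let $n$, $k$ and $\tau$ be as in Theorem 3, and let $M\ge2$ be an integer. Suppose that $\epsilon\le1/(4M)$ and*
$$\theta\le\frac{\tau}{2Mk}\Big(\frac nK\Big)^{1/(2\ell)}.\tag{2}$$
*Then there is a $k$-wise independent law under which every estimator has risk at least $(1-1/M)R_0$.*

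In particular, let $k\to\infty$ with $k=n^{o(1)}$, and fix $\gamma>0$. If $\theta\ge n^{\gamma}$, the spectral estimator has risk $o(R_0)$. If $\theta\le n^{-\gamma}$, taking $M=\lceil\log n\rceil$ and $k_0>2/\gamma$ shows that every estimator has worst-case risk at least $\{1-o(1)\}R_0$. The Kesten–Stigum threshold is therefore the information-theoretic threshold, up to a factor $n^{o(1)}$.

## 4. Discussion

The polynomial advantage of combinatorial estimators over spectral ones depends on the joint independence of polynomially many edges. Without that assumption, truncating the singular value decomposition attains the minimax exponent. Our results do not rule out a better polynomial-time method under full independence, but they show that its guarantee would also have to use independence of polynomial order.

Several questions remain. For fixed $k\ge4$ our bounds differ by a factor $\log n$. We have not determined the exponent when $k$ is a power of $n$ below one, and we made no attempt to optimize the factor $k^{-14}$. Sparse networks and smoothness below $1/2$ are not covered by the lower bound.

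## 5. Proofs

We first collect some standard facts. For an array $X$ write $\mu_S=E\prod_{e\in S}X_e$. Then
$$\kappa_S=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{T\in\pi}\mu_T,\qquad\mu_S=\sum_\pi\prod_{T\in\pi}\kappa_T,\tag{3}$$
where $\pi$ ranges over the partitions of $S$. If $|S|=s$, then $\sum_\pi|\pi|!\le s^s$. Joint cumulants are multilinear, add over independent arrays, and vanish if their arguments split into two independent nonempty groups.

Let $F=\sum_SF_S\prod_{e\in S}x_e$ be a polynomial of degree at most $d$ in independent uniform signs. For $\nu\ge2$ and $0<\varepsilon\le1$, the hypercontractive inequalities (O'Donnell, 2014, Ch. 9) give
$$\|F\|_\nu\le\nu^{d/2}\|F\|_2,\qquad\|F\|_2\le3^d\|F\|_1,\qquad\sum_S\varepsilon^{|S|}F_S^2\le\|F\|_{1+\varepsilon}^2.\tag{4}$$

### Proof of Theorem 1

Let $W=A-P$ and $N=n^{q/(2\alpha+q)}$. Refine the partition in Definition 2 into at most $N+1/\delta$ intervals of length at most $1/N$. On each interval, replace $f(\cdot,y)$ by a Taylor polynomial of degree $\lceil\alpha\rceil-1$. This gives a matrix $Q$ of rank at most $r$ with
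$$\|P-Q\|_F\le nLN^{-\alpha}+n^{1/2},$$
where the last term accounts for the diagonal.

Since $\|A-\hat P_r\|_F\le\|A-Q\|_F$, we have
$$\|\hat P_r-Q\|_F^2\le2\langle\hat P_r-Q,P-Q\rangle+2\langle\hat P_r-Q,W\rangle.\tag{5}$$
The matrix $\hat P_r-Q$ has rank at most $2r$. By the von Neumann and Hölder inequalities,
$$\langle\hat P_r-Q,W\rangle\le\|\hat P_r-Q\|_F\,(2r)^{q/2}(\mathrm{tr}\,W^{2\ell})^{1/(2\ell)}.$$
Therefore
$$\|\hat P_r-P\|_F\le3\|P-Q\|_F+2(2r)^{q/2}(\mathrm{tr}\,W^{2\ell})^{1/(2\ell)}.\tag{6}$$

As in Alon & Nussboim (2008), the trace is a polynomial of degree at most $k$ in the edges, so its expectation is the same as under full independence. In that case $\mathrm{pr}\{\|W\|>C(n^{1/2}+x)\mid\xi\}\le4\exp(-x^2)$ for all $x>0$ (Vershynin, 2018, Corollary 4.4.8). This gives (1) for $\ell\le n$.

By Jensen's inequality, $E\{(\mathrm{tr}\,W^{2\ell})^{1/\ell}\}\le Cn^{2-q}$. The risk is thus at most $C\{N^{-2\alpha}+n^{-1}+(r/n)^q\}\le C'\psi_k$. ∎

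### Proof of Proposition 1

Let $\mathcal Q$ be the set of block model matrices with at most $\lceil2n^{1/2}\rceil$ blocks, zero diagonal and entries in $\{0,1/n,\dots,1\}$. Then $\log|\mathcal Q|\le Cn\log n$. Given $\xi$, refining the partition into intervals of length at most $n^{-1/2}$ yields $Q\in\mathcal Q$ with $\|P-Q\|_F^2\le Cn$.

Let $\hat P$ be the least squares estimator over $\mathcal Q$. As in (5),
$$\|\hat P-Q\|_F\le2\|P-Q\|_F+2Z,\qquad Z=\max_{Q'\in\mathcal Q\setminus\{Q\}}\frac{|\langle W,Q'-Q\rangle|}{\|Q'-Q\|_F}.$$
Take $j=\lfloor n\log n\rfloor$. Given $\xi$, each ratio has the same moment of order $2j$ as under full independence, and this is at most $(Cj)^j$ by Hoeffding's inequality. Hence $E(Z^2)\le Cj|\mathcal Q|^{1/j}\le C'n\log n$. ∎

### Proof of Theorem 3

We first build, for each small graph $H$, an array whose cumulants are concentrated on copies of $H$. A fixed point argument combines these arrays so that they cancel the cumulants of $Y$ up to order $k_0$. We then truncate, and remove the remaining error by duality.

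Fix a graph $H$ with $h$ edges, $2\le h\le k_0$, and no isolated vertices. Orient its edges and choose a root edge $t_0$. For an injection $\phi:V(H)\to\{1,\dots,n\}$ and an edge $t\in H$, the image $\phi(t)$ is an ordered pair.

Let $G^t_{ij}$ be independent uniform signs, indexed by the edges $t\ne t_0$ and the ordered pairs $(i,j)$. For real $\lambda$ define
$$X^{H,\lambda}_{\{i,j\}}=\sum_{t\ne t_0}(G^t_{ij}+G^t_{ji})+\frac{\lambda w(H)}{\mathrm{aut}(H)}\sum_{\phi:\ \phi(t_0)\in\{(i,j),(j,i)\}}\ \prod_{t\ne t_0}G^t_{\phi(t)},\tag{7}$$
where $\mathrm{aut}(H)$ is the number of automorphisms of the unoriented graph. The second sum is a decoupled graph matrix in the sense of Ahn et al. (2016). The array (7) is exchangeable and has mean zero.

Its cumulants are controlled by the following counting bound. We call the pairs $(t,\phi(t))$, $t\in H$, the *marks* of $\phi$.

**Lemma 1.** *Let $|S|\ge2$, and let $\phi_1,\dots,\phi_m$ be injections with distinct root marks. Assume that:*

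*(a) the map $(t,(i,j))\mapsto\{i,j\}$ is a bijection from the marks belonging to an odd number of the $\phi_p$ onto $S$;*

*(b) the graph on $\{1,\dots,m\}$ that joins two injections when they share a mark is connected.*

*Then the number $u$ of nodes outside $V(S)$ used by the injections satisfies*
$$2u+v(S)-\chi(S)\le m\{v(H)-\chi(H)\}.$$

*Proof of Lemma 1.* Split $S$ into nonempty parts $S_1,S_2$ sharing $\chi(S)$ vertices. Consider the two perfect matchings of a hexagon,
$$\mathcal M_1=\{\{1,2\},\{3,4\},\{5,6\}\},\qquad\mathcal M_2=\{\{2,3\},\{4,5\},\{6,1\}\}.$$

For each $t\in H$ we partition $\Omega=\{1,\dots,m\}\times\{1,\dots,6\}$ into cells. Let $I$ be a nonempty level set of the map $p\mapsto\phi_p(t)$. If $|I|$ is even, it contributes the six cells $I\times\{y\}$. If $|I|$ is odd, then by (a) it corresponds to an edge of some $S_j$, and it contributes the three cells $I\times\{y,y'\}$ with $\{y,y'\}\in\mathcal M_j$.

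Let $\mathcal L_t\subseteq\mathbb F_2^\Omega$ be the space of vectors that are constant on these cells. All cells have even size, so $\mathcal L_t$ is self-orthogonal for the standard bilinear form. Every self-orthogonal subspace has dimension at most $|\Omega|/2=3m$. The root marks are distinct, so $\dim\mathcal L_{t_0}=3m$.

By (b), a vector lying in every $\mathcal L_t$ depends only on the second coordinate. Both matchings are used, so such a vector is constant. Thus $\dim\bigcap_t\mathcal L_t=1$.

For a vertex $a$ of $H$ put $\mathcal N_a=\bigcap_{t\ni a}\mathcal L_t$. We will prove
$$\sum_a\dim\mathcal N_a\ge6u+3\{v(S)-\chi(S)\},\tag{8}$$
$$\sum_a(3m-\dim\mathcal N_a)\ge\chi(H)(3m-1).\tag{9}$$
Together these give $2u+v(S)-\chi(S)\le m\{v(H)-\chi(H)\}+\chi(H)/3$. The lemma follows, because $\chi(H)/3<1$ and all other terms are integers.

To prove (8), let $I_{a,x}=\{p:\phi_p(a)=x\}$ for a node $x$. For every $t\ni a$, this is a union of level sets of $p\mapsto\phi_p(t)$. If $x\notin V(S)$, all these level sets have even size, so the six indicators of $I_{a,x}\times\{y\}$ lie in $\mathcal N_a$. If $x$ is a vertex of $S_j$ but not of the other part, the three indicators of $I_{a,x}\times\{y,y'\}$, $\{y,y'\}\in\mathcal M_j$, lie in $\mathcal N_a$. For fixed $a$, all these indicators have disjoint supports. Each node counted on the right of (8) has $I_{a,x}\ne\emptyset$ for some $a$, so (8) holds.

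Inequality (9) is immediate if $\chi(H)=0$. Otherwise $H$ is connected. Order its vertices $a_1,\dots,a_v$ so that $a_1\in t_0$ and every other vertex has an earlier neighbor. Write $\mathcal N_i=\mathcal N_{a_i}$, and set
$$\mathcal A_0=\mathcal L_{t_0},\qquad\mathcal A_i=\mathcal A_{i-1}\cap\mathcal N_i,\qquad\mathcal A_i'=\mathcal A_{i-1}+\mathcal N_i.$$
Then
$$\sum_i(\dim\mathcal A_i'-\dim\mathcal N_i)=\sum_i(\dim\mathcal A_{i-1}-\dim\mathcal A_i)=3m-1.\tag{10}$$
Call an edge *backward* at $a_i$ if it leads to an earlier vertex, and count $t_0$ as backward at $a_1$. Each $a_i$ has a backward edge, and $\mathcal A_i'\subseteq\mathcal L_t$ for every backward edge $t$ at $a_i$. Hence $\dim\mathcal A_i'\le3m$, and (10) proves (9) when $\chi(H)=1$.

If $\chi(H)=2$, then $H$ is 2-connected. By the $st$-numbering theorem (Lempel et al., 1967), the order can be chosen so that $t_0$ joins $a_1$ to $a_v$ and every other vertex has both an earlier and a later neighbor. Set
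$$\mathcal B_{v+1}=\mathcal L_{t_0},\qquad\mathcal B_i=\mathcal B_{i+1}\cap\mathcal N_i,\qquad\mathcal B_i'=\mathcal B_{i+1}+\mathcal N_i.$$
The analogue of (10) holds for the $\mathcal B_i'$.

Call an edge *forward* at $a_i$ if it leads to a later vertex, and count $t_0$ as forward at $a_v$. Each $a_i$ has a forward edge, and $\mathcal B_i'\subseteq\mathcal L_t$ for every forward edge $t$ at $a_i$. Every edge at $a_i$ is backward or forward, so $\mathcal A_i'\cap\mathcal B_i'=\mathcal N_i$.

Any two of $\mathcal A_{i-1}$, $\mathcal N_i$ and $\mathcal B_{i+1}$ lie in a common $\mathcal L_t$; for the first and the last, take $t=t_0$. So $\mathcal A_i'+\mathcal B_i'$ is self-orthogonal and has dimension at most $3m$. It follows that
$$3m-\dim\mathcal N_i\ge(\dim\mathcal A_i'-\dim\mathcal N_i)+(\dim\mathcal B_i'-\dim\mathcal N_i).$$
Summing over $i$ gives (9). This completes the proof of Lemma 1. ∎

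**Lemma 2.** *Let $s=|S|\ge2$ and $B_s=8k_0^2s^3$. Then*
$$\Big|\frac{\kappa_S(X^{H,\lambda})}{w(S)}-\lambda\,1(S\cong H)\Big|\le\sum_{m:\ 2\le m\le s,\ mh\ge s}\big(|\lambda|B_s^h\big)^m.$$

*Proof of Lemma 2.* Expand the cumulant by multilinearity. A term selects a set $J\subseteq S$, of size $m$ say. For each $e\in J$ it selects an injection $\phi_e$ from the second sum in (7), and for each $e\in S\setminus J$ it selects a single sign from the first sum. The term equals $\{\lambda w(H)/\mathrm{aut}(H)\}^m$ times a joint cumulant of $s$ monomials. By (3), this cumulant is at most $s^s$ in absolute value.

Consider a nonzero term. Every sign occurs in an even number of the monomials, since otherwise flipping it would negate the cumulant. The single signs chosen for $S\setminus J$ are distinct. They are therefore exactly the signs that occur an odd number of times among the monomials of $J$. Consequently the $\phi_e$ determine the term, condition (a) of Lemma 1 holds, and $s\le mh$.

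The root marks are distinct because the edges of $J$ are distinct. Condition (b) also holds, since otherwise the $s$ monomials would split into two groups with no sign in common.

For $m=1$, condition (a) says that the injection maps $H$ onto $S$. There are $\mathrm{aut}(H)1(S\cong H)$ such injections. For each of them the product of all $s$ monomials is $1$, and every nonempty proper subproduct has mean zero, so the cumulant is $1$. These terms contribute $\lambda w(S)1(S\cong H)$.

For $m\ge2$, Lemma 1 shows that the injections use at most
$$u_*=\big\lfloor[m\{v(H)-\chi(H)\}+\chi(S)-v(S)]/2\big\rfloor$$
nodes outside $V(S)$. If $u_*<0$ there are no terms. Otherwise, choose a list of $u_*$ nodes containing the outside nodes, in at most $n^{u_*}$ ways. Each of the $mv(H)\le2mh$ values of the injections then has at most $v(S)+u_*\le s+mh+1\le2k_0s$ possibilities.

There are at most $2^s$ choices of $J$, and $w(H)^mn^{u_*}\le w(S)$. The terms with $|J|=m$ therefore contribute at most
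$$(2s)^s(2k_0s)^{2mh}|\lambda|^mw(S)\le(|\lambda|B_s^h)^mw(S),$$
where we used $s\le mh$. This completes the proof of Lemma 2. ∎

The next lemma removes small errors. It follows the duality argument of Alon et al. (2007) and O'Donnell & Zhao (2018).

**Lemma 3.** *Let $b=1/(100k^3)$, and let $y_S$, $1\le|S|\le k$, be numbers with $|y_S|\le b^{|S|}n^{-v(S)/2}$. Then there is an array with entries $\pm1/4$ and cumulants $\kappa_S=y_S$ for $1\le|S|\le k$.*

*Proof of Lemma 3.* By (3), it suffices to find random signs with moments $\mu_S=4^{|S|}\sum_\pi\prod_{T\in\pi}y_T$. Since $\sum_{T\in\pi}v(T)\ge v(S)$, we have $|\mu_S|\le(4kb)^{|S|}n^{-v(S)/2}$. For $s\le k$,
$$\sum_{|S|=s}n^{-v(S)}\le\sum_{v=2}^{2s}\binom nvn^{-v}(2s^2)^s\le(2k^2)^s.$$
Hence $\sum_{|S|=s}\mu_S^2\le(6k^2b)^{2s}$.

By the separating hyperplane theorem, the required law exists provided that $F_\emptyset+\sum_{S\ne\emptyset}F_S\mu_S\ge0$ for every polynomial $F$ of degree at most $k$ that is nonnegative on $\{\pm1\}^{\mathcal E}$. For such a polynomial, $F_\emptyset=\|F\|_1$. Hölder's inequality and (4) give
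$$\|F\|_{1+1/k}\le\|F\|_1^{(k-1)/(k+1)}\|F\|_2^{2/(k+1)}\le9F_\emptyset.$$
The last inequality in (4) then gives $\sum_{|S|=s}F_S^2\le81k^sF_\emptyset^2$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{S\ne\emptyset}F_S\mu_S\Big|\le9F_\emptyset\sum_{s\ge1}(6k^{5/2}b)^s\le F_\emptyset.$$
This completes the proof of Lemma 3. ∎

We now finish the proof of Theorem 3. Let $\mathcal H$ contain one graph of each isomorphism type with between $2$ and $k_0$ edges. Put
$$\eta=\big(4|\mathcal H|B_{k_0}^{k_0}\big)^{-1},\qquad\beta=B_k^{-1}(\log n)^{-1/2},\qquad C_0=2k_0|\mathcal H|.$$
Let $\rho=1/(12C_0)$ if $k=k_0$, and $\rho=bn^{-1/k_0}/(12C_0)$ otherwise. Choose the constant $c$ in the theorem, depending only on $k_0$, so that $\tau\le\eta\beta\rho/2$.

*Cancellation.* Let $\Lambda$ be the box of vectors $(\lambda_H)_{H\in\mathcal H}$ with $|\lambda_H|\le\eta\beta^{|H|}$. For $\lambda\in\Lambda$, let $X^\lambda$ be the sum of independent arrays $X^{H,\lambda_H}$, $H\in\mathcal H$. Write $\lambda_S=\lambda_H$ if $S\cong H\in\mathcal H$, and $\lambda_S=0$ if $|S|>k_0$.

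For $2\le s=|S|\le k$ we have $B_s\beta\le1$, so Lemma 2 gives
$$|\kappa_S(X^\lambda)/w(S)-\lambda_S|\le2|\mathcal H|\eta^2(B_s\beta)^s.\tag{11}$$
The right side is at most $1$, and it is at most $\eta\beta^s/2$ when $s\le k_0$. By assumption, $\rho^{-s}|\kappa_S(Y)|/w(S)\le\eta\beta^s/2$ as well. Therefore the continuous map
$$\lambda\mapsto\Big(\lambda_H-\frac{\kappa_H(X^\lambda)+\rho^{-|H|}\kappa_H(Y)}{w(H)}\Big)_{H\in\mathcal H}$$
sends $\Lambda$ into itself. By Brouwer's theorem it has a fixed point.

Let $X$ be the array at this fixed point, taken independent of $Y$. Both arrays are exchangeable and centered, so $\kappa_S(Y+\rho X)=0$ for all $1\le|S|\le k_0$. For $k_0<s\le k$, inequality (11) and $\tau\le\rho$ give $|\kappa_S(Y+\rho X)|\le2\rho^sn^{1-v(S)/2}$. In all cases, by the choice of $\rho$,
$$|\kappa_S(Y+\rho X)|\le\tfrac12b^{|S|}n^{-v(S)/2}\qquad(1\le|S|\le k).\tag{12}$$

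*Truncation.* For each orientation of $\{i,j\}$, distinct injections in (7) give distinct monomials. The second term of (7) thus has $L^2$ norm at most $2|\lambda|w(H)n^{\{v(H)-2\}/2}\le2|\lambda|$.

Take $\nu=20k\log n$, so that $\beta^2\nu\le1$. By (4), for $|\lambda|\le\eta\beta^h$ that term has $L^\nu$ norm at most $2\eta(\beta\nu^{1/2})^h\le1$. The first term of (7) is bounded by $2(k_0-1)$. Hence $\|\rho X_e\|_\nu\le\rho C_0\le1/12$, and
$$\mathrm{pr}\big(\max_e|\rho X_e|>1/4\big)\le n^23^{-\nu}\le n^{2-20k}.$$

Let $U'=0$ on this event and $U'=\rho X$ otherwise. For $|S|\le k$, Hölder's inequality shows that the moments $\mu_S$ of $U'$ and of $\rho X$ are bounded by $1$ and differ by at most $n^{1-10k}$. By (3), their cumulants differ by at most $k^kn^{1-10k}\le n^{-8k}$. Since $b^{|S|}n^{-v(S)/2}\ge n^{-5k}$, inequality (12) yields
$$|\kappa_S(Y+U')|\le b^{|S|}n^{-v(S)/2}\qquad(1\le|S|\le k).$$

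*Correction.* By Lemma 3 there is an array $U''$, independent of $(Y,U')$, with entries $\pm1/4$ and cumulants $-\kappa_S(Y+U')$ for $1\le|S|\le k$. Put $U=U'+U''$. Then $|U_e|\le1/2$, and $\kappa_S(Y+U)=0$ for $1\le|S|\le k$. By (3), the corresponding moments vanish too. This completes the proof of Theorem 3. ∎

### Proof of Theorem 2

We first make the decoy argument precise. Let $z(\cdot)$ be a function on $[0,1]$ with finitely many values, called labels. Let $\omega:[0,1]\to[0,1]$ be such that $z(\xi_1)$ and $\omega(\xi_1)$ are independent. For a symmetric kernel $g$ on the labels, set
$$f(x,y)=\tfrac12\big[1+\omega(x)\omega(y)\,g\{z(x),z(y)\}\big],\qquad D_{ij}=g\{z(\xi_i),z(\xi_j)\}.\tag{13}$$

**Lemma 4.** *Let $n$, $k$ and $\tau$ be as in Theorem 3, and let $M\ge2$ be an integer. Suppose that $|g|\le1/(4M)$ and $E(D_e)=0$, and that*
$$2M|\kappa_S(D)|\le\tau^{|S|}w(S)\qquad(|S|=2,4,\dots,2\ell).\tag{14}$$
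*Then there is a $k$-wise independent network with graphon (13) under which, for every estimator and every pair $e$,*
$$E(\hat P_e-P_e)^2\ge(1-1/M)\,E(P_e-1/2)^2.$$

*Proof of Lemma 4.* Put $D^1=D$. Let $D^j$ and $\tilde D^j$, $2\le j\le M$, be independent copies of $D$, independent of $\xi$, and let
$$Y=\sum_{j=2}^M(D^j-\tilde D^j).$$
Then $\kappa_S(Y)$ is zero for odd $|S|$ and equals $2(M-1)\kappa_S(D)$ for even $|S|$. Theorem 3 therefore provides an array $U$, which we take independent of all the other variables.

Write $\omega_e=\omega(\xi_i)\omega(\xi_j)$ for $e=\{i,j\}$. Given all these variables, draw the edges independently with probabilities
$$\tfrac12\{1+\omega_e(D_e+Y_e+U_e)\}\in[0,1].$$
For $1\le|S|\le k$,
$$E\Big\{\prod_{e\in S}(A_e-P_e)\,\Big|\,\xi\Big\}=\Big(\prod_{e\in S}\frac{\omega_e}2\Big)E\prod_{e\in S}(Y_e+U_e)=0.$$
These moments determine the conditional law of any $k$ edges, so Definition 1 holds.

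Now reveal to the estimator the weights $\omega_e$, the arrays $U$ and $\tilde D^j$, and the sum $\Sigma=\sum_{j=1}^MD^j$. Given this information and $A$, the arrays $D^1,\dots,D^M$ are exchangeable. The conditional mean of $D_e$ is thus $\Sigma_e/M$, and
$$E(\hat P_e-P_e)^2\ge\tfrac14E(\omega_e^2)\,E(D_e-\Sigma_e/M)^2=\tfrac14(1-1/M)E(\omega_e^2)E(D_e^2).$$
This completes the proof of Lemma 4. ∎

We use two kernels, each with uniformly distributed labels.

The *Hadamard kernel* has $2K$ labels $(\sigma,x,y)\in\{\pm1\}\times\mathbb F_2^d\times\mathbb F_2^d$, where $K=4^d$ and $d\ge0$. For it we set
$$D_{ij}=\epsilon\,\sigma_i\sigma_j(-1)^{x_i\cdot y_j+x_j\cdot y_i},\qquad\theta=\epsilon(n/K)^{1/2}.$$

The *community kernel* has $K$ labels. For it we set
$$D_{ij}=\epsilon\{1(z_i=z_j)-1/K\},\qquad\theta=\epsilon n^{1/2}/K.$$

**Lemma 5.** *Let $K\le n^{1/2}$ and $s=|S|\ge2$. For both kernels,*
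$$|\kappa_S(D)|\le s^s(K/n)\,\theta^sw(S).$$
*In particular, (2) implies (14).*

*Proof of Lemma 5.* For each kernel, the permutations of the labels that preserve $g$ act transitively. This is clear for the community kernel. For the Hadamard kernel, use the maps
$$(\sigma,x,y)\mapsto\big(\sigma\sigma_0(-1)^{x\cdot y_0+x_0\cdot y},\ x+x_0,\ y+y_0\big).$$

Suppose that $\chi(S)\le1$, and split $S$ into two parts sharing at most one node. Given the label of the shared node, if there is one, the entries of $D$ on the two parts are independent. By transitivity, their conditional laws do not depend on that label. They are therefore independent, and $\kappa_S(D)=0$.

It remains to treat 2-connected $S$. For a graph $T$, let $\mathrm{rk}(T)$ be the rank over $\mathbb F_2$ of its vertex–edge incidence matrix $N_T$. This equals $v(T)$ minus the number of components of $T$. For the community kernel we may drop the constant $-\epsilon/K$, which does not affect cumulants of order at least two. We claim that then, for both kernels,
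$$|\mu_T|\le(\theta Kn^{-1/2})^{|T|}K^{-\mathrm{rk}(T)}.\tag{15}$$

For the community kernel, (15) is an equality. For the Hadamard kernel, averaging over the $\sigma_i$ gives zero unless all degrees of $T$ are even. In that case the adjacency matrix of $T$ over $\mathbb F_2$ is $N_TN_T^{\mathrm T}$. By Sylvester's inequality, its rank $R$ is at least $2\,\mathrm{rk}(T)-|T|$. Averaging over the $x_i$ and then the $y_i$ gives $\mu_T=\epsilon^{|T|}2^{-dR}=\epsilon^{|T|}K^{-R/2}$, which proves (15).

For every partition $\pi$ of $S$, subadditivity of rank gives $\sum_{T\in\pi}\mathrm{rk}(T)\ge v(S)-1$. Also $s\ge v(S)$ and $Kn^{-1/2}\le1$. By (3) and (15),
$$|\kappa_S(D)|\le s^s\theta^s(Kn^{-1/2})^{v(S)}K^{1-v(S)}=s^s(K/n)\,\theta^sw(S).$$
Under (2), the right side is at most $\{\tau/(2M)\}^sw(S)$ for $s\le2\ell$, which gives (14). This completes the proof of Lemma 5. ∎

We are now ready to prove Theorem 2. Divide $[0,1]$ into $2K$ equal intervals, and let $z(\cdot)$ assign the $2K$ Hadamard labels to them. Take $M=2$ and
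$$\epsilon=\epsilon_0\,\tau k^{-1}(K/n)^{q/2},$$
where $\epsilon_0\le1/8$ is a constant. Then (2) holds. For $K\le n^{1/2}$, Lemmas 4 and 5 show that every estimator has risk at least $c\,\epsilon^2E(\omega_e^2)$. We make two choices of $K$ and $\omega$.

First, let $K$ be the largest power of $4$ not exceeding $n^{q/(2\alpha+q)}$. Since $\alpha\ge1/2$, we have $K\le n^{1/2}$. Fix a nonzero infinitely differentiable function $\varphi:[0,1]\to[0,1]$ with compact support in $(0,1)$, and let $\omega(x)=\varphi(2Kx-\lfloor2Kx\rfloor)$. Then $\omega(\xi_1)$ is independent of $z(\xi_1)$.

The graphon (13) is smooth, and its derivatives of order $j\ge1$ are bounded by $C_j\epsilon K^j$. As $|f-1/2|\le\epsilon$, its Hölder constant is at most $C\epsilon K^\alpha\le C\epsilon_0$. For small $\epsilon_0$ it belongs to $\mathcal F^\alpha_{\delta;L}$, and we obtain
$$R_k\ge c\,\tau^2k^{-2}n^{-2\alpha q/(2\alpha+q)}.$$

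Second, if $\delta\le1/2$, let $\omega\equiv1$ and let $K$ be the largest power of $4$ not exceeding $1/(2\delta)$. The graphon (13) is then piecewise constant and belongs to $\mathcal F^\alpha_{\delta;L}$, so
$$R_k\ge c\,\tau^2k^{-2}(n\delta)^{-q}.$$
If $\delta>1/2$, then $(n\delta)^{-q}\le2n^{-q}$, and this bound follows from the first.

Thus $R_k\ge c\,\tau^2k^{-2}\psi_k$. Taking $k_0=k$ proves the first claim of (i). For (ii), fix $k_0>\max(2,2/\gamma)$, use (i) when $k\le k_0$, and use the second value of $\tau$ when $k>k_0$.

Finally, let $k\le3$. Use the first construction with $K=1$ and $\epsilon=\epsilon_0$. A graph with two edges is not 2-connected, so the array $Y$ in the proof of Lemma 4 already has $\kappa_S(Y)=0$ for $1\le|S|\le3$. That proof applies with $U=0$ and gives $R_k\ge c$. ∎

### Proof of Theorem 4

Apart from its diagonal, $P$ agrees with a matrix $Q$ of rank at most $K$, and $\|P-Q\|_F^2\le n$. By (6) and (1), the risk of $\hat P_K$ is at most $C(K/n)^q$. Since $R_0\asymp\theta^2K/n$, this proves (i). Part (ii) follows from Lemmas 4 and 5, applied to the community kernel with $\omega\equiv1$. ∎
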